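# ON THE LOCATION OF GENERIC MINIMIZERS IN TRANSLATION INVARIANT FUNCTION SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski proved that a generic continuous function attains its minimum at an interior point of the constraint set, provided that this set is the closure of its interior. We ask what can keep the minimizer on the boundary in other spaces of functions. Let $\mathcal M$ be a separable translation invariant Fréchet space, continuously and densely embedded in the space of continuous functions on $\mathbb R^n$. For every polytope with nonempty interior we determine all the sets avoided by the minimizer of a generic $f\in\mathcal M$. The minimizer is generically interior for every convex body if and only if no parabolic Lévy operator maps $\mathcal M$ into continuous functions. We also classify the families of faces of a simplex which can carry generic minimizers.

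## 1. Introduction

This paper concerns the position of the solution of the problem
$$f(x)\to\min,\quad x\in C,$$
where $C\subset\mathbb R^n$ is nonempty and compact and $f$ ranges over a complete space of continuous functions. A property is called generic if the functions which lack it form a meager set.

Zaslavski [13] considered a set $C$, in any complete metric space, which is the closure of its interior. He showed that for a generic continuous function bounded from below on $C$ the problem is well posed and its solution is an interior point. Generic well-posedness holds in many spaces of functions [3, 7, 8], but the second conclusion does not. It fails in $C^1(\mathbb R^n)$, where having no critical point in $C$ is an open condition. We ask in which spaces it survives, and which constraints can be active when it fails.

For continuous perturbations, the closest earlier results are [13] and the openness of the solution mapping [1, 5]. For smooth and semi-algebraic problems, generic active sets are studied in [12, 4]. A related question for stationary random processes on an interval is treated in [11]. We know of no earlier criterion in terms of the function space.

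Let $B(x,r)$ be the closed Euclidean ball and put $\inf(f;K)=\inf\{f(x):x\in K\}$. We write int, cl, bd and ri for interior, closure, boundary and relative interior. The spaces $C^k(\mathbb R^n)$, $0\le k\le\infty$, carry their usual Fréchet topologies. Put $T_xf=f(\cdot+x)$.

A separable Fréchet space $\mathcal M\subset C^0(\mathbb R^n)$ is called *admissible* if the inclusion is continuous, $\mathcal M$ is dense in $C^0(\mathbb R^n)$, and $T_x\mathcal M\subset\mathcal M$ for all $x$. Examples are the spaces $C^k(\mathbb R^n)$ and the Sobolev spaces $H^s(\mathbb R^n)$, $s>n/2$. Throughout the paper $\mathcal M$ is admissible.

Let $S(f)$ be the set of minimizers of $f$ on $C$. For $A\subset C$ set
$$E(A)=\{f\in\mathcal M: S(f)\cap A\ne\emptyset\}.$$
This set is closed if $A$ is compact. We say that $(\mathcal M,C)$ has the *interior property* if a generic $f\in\mathcal M$ has a unique minimizer on $C$ and this minimizer lies in $\operatorname{int}(C)$. Since $C$ is compact, uniqueness implies strong well-posedness: approximate minimizers of functions close to $f$ are close to the minimizer of $f$.

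A *Lévy operator* $L=(b,Q,\Pi)$ is an operator
$$Lh(x)=b\cdot\nabla h(x)+\tfrac12\operatorname{tr}(Q\nabla^2h(x))+\int\big[h(x+y)-h(x)-y\cdot\nabla h(x)\big]\,\Pi(dy). \tag{1.1}$$
Here $b\in\mathbb R^n$ is the *drift*, $Q$ is a symmetric positive semidefinite matrix, and $\Pi$ is a nonnegative Borel measure on a bounded subset of $\mathbb R^n\setminus\{0\}$ such that
$$m(L):=\operatorname{tr}Q+\int|y|^2\,\Pi(dy)<\infty .$$
Such operators arise in Courrège's description of the maximum principle [2]. Since $L$ is a convolution with a compactly supported distribution, $Lf$ is defined for each continuous $f$. We say that $L$ *acts on* $\mathcal M$ if the distribution $Lf$ is a continuous function for every $f\in\mathcal M$.

We say that $L$ *diffuses along* a linear subspace $V$ if $V$ contains the range of $Q$ and carries $\Pi$. Set
$$D(V)=\{b:\ \text{some } L=(b,Q,\Pi) \text{ acts on } \mathcal M \text{ and diffuses along } V\}.$$
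This is a convex cone which increases with $V$. It contains $V$, as the operators $h\mapsto T_bh-h$ show. We call $L$ *parabolic* if it diffuses along a hyperplane $H\ni 0$ and $b\notin H$. The model is the heat operator $\partial_1^2-\partial_2$ in the plane.

Faces of a polytope $C$ are assumed nonempty, and $C$ itself is a face. For a face $F$ let $V_F$ be the linear span of $F-F$. We call $F$ *active* if $E(\operatorname{ri}(F))$ is not meager. Our main result is the following.

**Theorem 1.1.** *Let $C$ be a convex polytope with nonempty interior.*

1. *A face $F$ is active if and only if $F-C\subset D(V_F)$.*
2. *For an arbitrary $A\subset C$, the set $E(A)$ is meager if and only if $A\cap F$ is meager in $F$ for every active face $F$.*
3. *A face containing an active face is active. The pair $(\mathcal M,C)$ has the interior property if and only if no facet $F$ has its outer normal in $D(V_F)$.*

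For the class of all convex bodies, parabolic operators are still the only obstruction.

**Theorem 1.2.** *The following conditions are equivalent.*

(a) *$(\mathcal M,C)$ has the interior property for every compact convex $C$ with nonempty interior.*

(b) *$(\mathcal M,C)$ has the interior property for every $n$-dimensional cube $C$, in any position.*

(c) *No parabolic Lévy operator acts on $\mathcal M$.*

The next theorem lists the possible families of active faces of a simplex. For $n\ge2$ it shows that very rough functions can have their minimizers on the boundary, even on an edge, in a stable way.

**Theorem 1.3.** *Let $C$ be an $n$-dimensional simplex. A family $\mathcal A$ of its faces is the family of active faces for some admissible space if and only if one of the following holds:*

(i) *$\mathcal A$ consists of all faces;*

(ii) *$C\in\mathcal A$, no vertex belongs to $\mathcal A$, and each face containing a member of $\mathcal A$ belongs to $\mathcal A$.*

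*In case (ii) one can take a Hilbert space on which translations are isometries and whose generic element is not Hölder continuous, with any positive exponent, on any nondegenerate segment.*

Under orthogonal invariance these intermediate cases disappear, and convexity is no longer needed.

**Theorem 1.4.** *Assume that $f\circ U\in\mathcal M$ for all $f\in\mathcal M$ and $U\in O(n)$, and let $C$ be a nonempty compact set. If $\mathcal M\not\subset C^1(\mathbb R^n)$, then $E(A)$ is meager for every $A$ which is meager in $C$. If $C=\operatorname{cl}(\operatorname{int}(C))$, then $(\mathcal M,C)$ has the interior property if and only if $\mathcal M\not\subset C^1(\mathbb R^n)$.*

For instance, for compact $C=\operatorname{cl}(\operatorname{int}(C))$ and $s>n/2$, the conclusion of [13] holds in $H^s(\mathbb R^n)$ exactly when $s\le n/2+1$.

Separability cannot be omitted from Theorem 1.4. If $a\in\operatorname{bd}(C)$ and $0<\alpha<1$, then in the space of all locally $\alpha$-Hölder functions every function close to $|x-a|^\alpha$ is minimized at $a$. We do not know whether condition (c) of Theorem 1.2 suffices for nonconvex compact sets $C=\operatorname{cl}(\operatorname{int}(C))$.

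## 2. Basic lemma

Put $\mathcal M_\infty=\mathcal M\cap C^\infty(\mathbb R^n)$. We begin with some standard consequences of admissibility.

**Proposition 2.1.**

1. *Let $G$ be the group of translations or, under the assumption of Theorem 1.4, the group of all isometries of $\mathbb R^n$. The map $(g,f)\mapsto f\circ g$ is continuous from $G\times\mathcal M$ to $\mathcal M$. If $p$ is a continuous seminorm and $K\subset G$ is compact, then $\sup_{g\in K}p(f\circ g)$ is a continuous seminorm.*
2. *$\mathcal M_\infty$ is dense in $\mathcal M$ and in $C^\infty(\mathbb R^n)$.*
3. *A Lévy operator $L$ acts on $\mathcal M$ if and only if $|Lh(0)|\le p(h)$ for all $h\in\mathcal M_\infty$, with some continuous seminorm $p$ on $\mathcal M$. In this case $L:\mathcal M\to C^0(\mathbb R^n)$ is continuous.*

*Proof.* 1. Each map $f\mapsto f\circ g$ is continuous by the closed graph theorem. Fix $f$. The map $g\mapsto f\circ g$ is continuous into $C^0(\mathbb R^n)$, so it is Borel into $\mathcal M$ by the Lusin–Souslin theorem [9, 15.1]. Hence its restriction to some residual set $Z\subset G$ is continuous [9, 8.38].

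If $g_k\to g$, choose $u\in G$ such that $gu$ and all $g_ku$ lie in $Z$. Then $f\circ g_ku\to f\circ gu$, and composing with $u^{-1}$ gives $f\circ g_k\to f\circ g$. The Banach–Steinhaus theorem yields the assertion on seminorms, and with it joint continuity.

2. Let $\rho_\epsilon$ be a smooth compactly supported mollifier. For $f\in\mathcal M$, assertion 1 shows that $f*\rho_\epsilon=\int\rho_\epsilon(y)T_{-y}f\,dy$ belongs to $\mathcal M_\infty$ and tends to $f$ in $\mathcal M$. Given $\phi\in C^\infty$, take $f_k\in\mathcal M$ tending to $\phi$ in $C^0$. Then $f_k*\rho_\epsilon\to\phi*\rho_\epsilon$ in $C^\infty$, and $\phi*\rho_\epsilon\to\phi$ in $C^\infty$ as $\epsilon\to0$.

3. If $L$ acts on $\mathcal M$, it is continuous by the closed graph theorem. Conversely, suppose that the estimate holds and let $h_k\in\mathcal M_\infty$ tend to $f$ in $\mathcal M$. By assertion 1 the functions $Lh_k$ converge locally uniformly. Their limit is the distribution $Lf$. ∎

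The next lemma is the basis of our proofs. Its separation argument is the usual one for constructing representing measures. What we gain from an open set of functions is the two-sided estimate (2.1).

**Lemma 2.1.** *Let $A\subset C$ be compact and let $f$ be an interior point of $E(A)$. There are a continuous seminorm $p$ on $\mathcal M$ and probability measures $\mu_x$ on $A$, $x\in C$, such that*
$$\Big|\int h\,d\mu_x-h(x)\Big|\le\tau(x)\,p(h),\quad h\in\mathcal M, \tag{2.1}$$
*where $\tau(x)=f(x)-\int f\,d\mu_x$. Moreover,*
$$0<\tau(x)\le f(x)-\inf(f;C),\quad x\in C\setminus A. \tag{2.2}$$

*Proof.* Choose $p$ so that the convex set $\mathcal U=\{f+h:p(h)\le1\}$ lies in $E(A)$. Fix $x\in C$. None of the functions $g-g(x)$, $g\in\mathcal U$, is strictly positive on $A$. Their restrictions to $A$ can therefore be separated from the open cone of strictly positive functions in $C^0(A)$. This gives a probability measure $\mu_x$ on $A$ with
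$$\int g\,d\mu_x\le g(x),\quad g\in\mathcal U.$$
Taking $g=f\pm h$ we obtain $\tau(x)\ge0$ and (2.1). If $\tau(x)=0$, then (2.1) and the density of $\mathcal M$ give $\mu_x=\delta_x$, so $x\in A$. The upper bound in (2.2) follows from $A\subset C$. ∎

We now pass from these measures to operators. The compactness argument is the classical one for Lévy–Khintchine triplets; see [10, Section 8].

**Proposition 2.2.** *In the setting of Lemma 2.1, let $x_k\in C\setminus A$ converge to $a$, and let $t_k>0$ satisfy $\sup_k\tau(x_k)/t_k<\infty$. Then there is a Lévy operator $L$ acting on $\mathcal M$ such that, along a subsequence,*
$$Lh(a)=\lim_k t_k^{-1}\Big(\int h\,d\mu_{x_k}-h(x_k)\Big)\quad\text{for all } h\in C^\infty(\mathbb R^n). \tag{2.3}$$

*Proof.* Define Lévy operators $L_k=(b_k,0,\Pi_k)$ by
$$L_kh(x)=t_k^{-1}\int\big[h(x+z-x_k)-h(x)\big]\,\mu_{x_k}(dz).$$
All $\Pi_k$ are carried by $B(0,R)$, where $R=\operatorname{diam}C$. By (2.1) and Proposition 2.1 there is a continuous seminorm $q$ such that
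$$|L_kh(0)|\le q(h),\quad h\in\mathcal M_\infty,\ k\ge1. \tag{2.4}$$

Put $N_k=|b_k|+m(L_k)$ and $\|h\|=\max_{B(0,R)}(|\nabla h|+|\nabla^2h|)$. Then $|L_kh(0)|\le N_k\|h\|$. Let $\phi_0(x)=|x|^2$ and let $\phi_1,\dots,\phi_n$ be the coordinate functions. Choose $h_i\in\mathcal M_\infty$ with $\sum_i\|h_i-\phi_i\|\le1/2$. By (2.4),
$$N_k\le\sum_{i=0}^n|L_k\phi_i(0)|\le\sum_{i=0}^nq(h_i)+N_k/2.$$
Thus the sequence $N_k$ is bounded.

Let $\sigma_k$ be the image of $|y|^2\Pi_k(dy)$ under $y\mapsto(y/|y|,|y|)$. Passing to a subsequence, we may assume that $b_k\to b$ and that $\sigma_k\to\sigma$ weakly on $S^{n-1}\times[0,R]$. By Taylor's formula,
$$L_kh(x)=b_k\cdot\nabla h(x)+\int\!\!\int_0^1(1-s)\,\theta\cdot\nabla^2h(x+sr\theta)\theta\,ds\;\sigma_k(d\theta,dr).$$
Hence $L_kh\to Lh$ locally uniformly for each smooth $h$, where $L=(b,Q,\Pi)$, $Q=\int_{\{r=0\}}\theta\theta^Td\sigma$, and $\Pi$ is the image of $r^{-2}\sigma|_{\{r>0\}}$ under $(\theta,r)\mapsto r\theta$. In particular $L_kh(x_k)\to Lh(a)$, which is (2.3). By (2.4) and Proposition 2.1, $L$ acts on $\mathcal M$. ∎

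## 3. Auxiliary results

Generic uniqueness is well known; we include the usual argument, which goes back to Mazur.

**Proposition 3.1.** *A generic $f\in\mathcal M$ has a unique minimizer on $C$. Consequently $(\mathcal M,C)$ has the interior property if and only if $E(\operatorname{bd}(C))$ has empty interior.*

*Proof.* Let $\{h_j\}$ be dense in $\mathcal M$; this sequence separates points. The set of those $f$ for which the oscillation of $h_j$ on $S(f)$ is at least $1/k$ is closed. It has empty interior. Indeed, the concave function $t\mapsto\inf(f+th_j;C)$ is differentiable outside a countable set, and $h_j(x)$ is a supergradient at $t$ for each $x\in S(f+th_j)$. Outside the union of these closed sets, $S(f)$ is a singleton. The last assertion holds because $E(\operatorname{bd}(C))$ is closed. ∎

For $L=(b,Q,\Pi)$ and $r>0$ define the truncation
$$L^r=(b^r,Q,\Pi|_{B(0,r)}),\qquad b^r=b-\int_{|y|>r}y\,\Pi(dy).$$
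Then
$$Lh(x)-L^rh(x)=\int_{|y|>r}[h(x+y)-h(x)]\,\Pi(dy),\qquad \Pi\{|y|>r\}\le m(L)r^{-2}. \tag{3.1}$$
In particular, $L^r$ acts on $\mathcal M$ whenever $L$ does.

The following lemma is the form of the maximum principle which we need.

**Lemma 3.1.** *Let $A\subset C$ be compact and let $a$ be the unique minimizer on $C$ of a smooth function $\phi$. Let $L_1,\dots,L_s$ be Lévy operators acting on $\mathcal M$ with $L_j\phi(a)<0$. Assume that $a$ has a neighborhood $O$ with the following property: if a smooth $g$ attains its minimum over $C$ at $x\in O\setminus A$, then $L_jg(x)\ge0$ for some $j$. Then $E(A\cap B(a,\epsilon))$ has nonempty interior for every $\epsilon>0$.*

*Proof.* We may assume that $B=B(a,\epsilon)\subset O$ and that $L_j\phi<0$ on $B$ for all $j$. Let $\mathcal U$ consist of all $g\in\mathcal M$ such that $L_jg<0$ on $B$ for all $j$ and
$$g(a)<\inf(g;C\setminus\operatorname{int}(B)).$$
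By Proposition 2.1, $\mathcal U$ is open and nonempty. If $g\in\mathcal U\cap\mathcal M_\infty$, then $S(g)\subset A\cap B$. Such $g$ are dense in $\mathcal U$, and $E(A\cap B)$ is closed. Hence $\mathcal U\subset E(A\cap B)$. ∎

The next proof uses the classical reflection method for gradient estimates; see [6, Section 3.4].

**Lemma 3.2.** *If $L=(b,Q,\Pi)$ acts on $\mathcal M$ and $Q\neq0$, then the directional derivative $\partial_w$ acts on $\mathcal M$ for some $w\ne0$.*

*Proof.* After truncation, $\Pi$ is carried by $B(0,1)$. Choose $w\ne0$ such that $Q-ww^T$ is positive semidefinite. Then $L=L'+\frac12\partial_w^2$ with a Lévy operator $L'$. Put $K=3+4|b|+2m(L)$.

Let $h$ be smooth, with $|h|\le 1$ and $|Lh|\le1$ on $B(0,2+|w|)$. On $B(0,2)\times[0,1]$ consider
$$u(x,s)=h(x+sw)-h(x-sw)-2|x|^2-K(2s-s^2).$$
We have $u\le0$ if $|x|\ge1$ or $s\in\{0,1\}$. At a positive maximum of $u$ we would therefore have $|x|<1$, $0<s<1$ and $(L'_x+\frac12\partial_s^2)u\le0$. However, at such a point
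$$(L'_x+\tfrac12\partial_s^2)u=Lh(x+sw)-Lh(x-sw)-4b\cdot x-2m(L')+K\ge1.$$
Thus $u\le0$. Taking $x=0$ and letting $s\to0$ gives $\partial_wh(0)\le K$. By homogeneity, every smooth $h$ satisfies
$$|\partial_wh(0)|\le K\max_{B(0,2+|w|)}(|h|+|Lh|),$$
and Proposition 2.1 applies. ∎

Write $t^-=\max\{-t,0\}$.

**Proposition 3.2.** *Let $A\subset C$ be compact and nowhere dense in $C$, and let $E(A)$ have nonempty interior. Then there are a unit vector $\nu$ and a Lévy operator $L=(b,0,\Pi)$ acting on $\mathcal M$ such that*
$$\nu\cdot b+\int(\nu\cdot y)^-\,\Pi(dy)<0. \tag{3.2}$$
*If $C$ is convex, one can also arrange that $\nu\cdot y\ge0$ for $\Pi$-almost all $y$.*

*Proof.* If $\partial_w$ acts on $\mathcal M$ for some unit vector $w$, take $L=\partial_w$ and $\nu=-w$. Otherwise, by Lemma 3.2, each Lévy operator acting on $\mathcal M$ has $Q=0$.

Choose $f\in\mathcal M_\infty$ in the interior of $E(A)$, a point $a\in S(f)\cap A$, and points $x_k\in C\setminus A$ tending to $a$. By (2.2) we may apply Proposition 2.2 with $t_k=\tau(x_k)$. We obtain $L=(b,0,\Pi)$ with $Lf(a)=-1$.

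If a smooth function $h$ has compact support disjoint from $C$, then (2.3) gives $\int h(a+y)\Pi(dy)=Lh(a)=0$. Thus
$$a+y\in C\quad\text{and}\quad f(a+y)\ge f(a)\quad\text{for $\Pi$-almost all } y. \tag{3.3}$$
By (3.1) and (3.3), $L^rf(a)\le-1$ for all $r>0$.

Put $\nu=\nabla f(a)$ and choose $K$ such that $|f(a+y)-f(a)-\nu\cdot y|\le K|y|^2$ whenever $a+y\in C$. By (3.3), $(\nu\cdot y)^-\le K|y|^2$ almost everywhere. If $C$ is convex, then $\nu\cdot y\ge0$ almost everywhere, since $a$ minimizes $f$ on $C$. Finally,
$$\nu\cdot b^r+\int_{|y|\le r}(\nu\cdot y)^-\,\Pi(dy)\le-1+2K\int_{|y|\le r}|y|^2\,\Pi(dy),$$
which is negative for small $r$. In particular $\nu\ne0$. The pair $\nu/|\nu|$, $L^r$ has the required properties. ∎

## 4. Proof of Theorem 1.1

In this section $C$ is a convex polytope with nonempty interior, $F$ is a face and $V=V_F$.

**Lemma 4.1.** *If $E(F)$ has nonempty interior, then $F-C\subset D(V)$.*

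*Proof.* Choose $f\in\mathcal M_\infty$ in the interior of $E(F)$ and $a\in S(f)\cap F$. Since $F-F\subset V\subset D(V)$, it is enough to show that $F-z\subset D(V)$ for $z\in C\setminus F$.

Put $t_k=1/k$ and $x_k=a+t_k(z-a)\in C\setminus F$. By (2.2) and the smoothness of $f$, the sequence $\tau(x_k)/t_k$ is bounded. Let $L=(b,Q,\Pi)$ be given by Proposition 2.2 with $A=F$.

Let $e\perp V$. The function $h(x)=e\cdot(x-a)$ vanishes on $F$. Applying (2.3) to $h$ and to $h^2$ gives
$$e\cdot b=e\cdot(a-z),\qquad e\cdot Qe+\int(e\cdot y)^2\,\Pi(dy)=0.$$
Hence $L$ diffuses along $V$ and $F-z\subset b+V\subset D(V)$. ∎

**Lemma 4.2.** *If $F-C\subset D(V)$, $a\in\operatorname{ri}(F)$ and $\epsilon>0$, then $E(F\cap B(a,\epsilon))$ has nonempty interior.*

*Proof.* By translation we may assume that $a=0$. Let $v_1,\dots,v_s$ be the vertices of $C$ outside $F$; there are none if $F=C$. The cone generated by $C$ is
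$$\Gamma=V+\Big\{\sum_jc_jv_j:c_j\ge0\Big\},$$
and $C\cap B(0,2r)=\Gamma\cap B(0,2r)$ for some $r>0$. Choose $\nu\perp V$ with $\nu\cdot v_j\ge1$ for all $j$.

We have $-v_j\in D(V)$. After truncation we obtain a Lévy operator $L_j$ which acts on $\mathcal M$, diffuses along $V$, has its measure carried by $B(0,r)$, and has its drift in $-v_j+V$. Put $\phi(x)=|x|^2+M\nu\cdot x$ with $M>0$. Then $0$ is the unique minimizer of $\phi$ on $C$, and for large $M$
$$L_j\phi(0)\le m(L_j)-M<0\quad\text{for all } j.$$

Suppose that a smooth $g$ attains its minimum over $C$ at $x\notin F$ with $|x|<r$. Write $x=v+\sum c_jv_j$ with $v\in V$ and $c_j\geq 0$. Since $C\cap V=F$, some $c_j$ is positive. For this $j$ we have $x+tv_j\in C$ for small $|t|$. Also $x+(V\cap B(0,r))\subset C$.

It follows that $\nabla g(x)$ is orthogonal to $v_j$ and to $V$, that $\nabla^2g(x)$ is positive semidefinite on $V$, and that $g(x+y)\ge g(x)$ for $y\in V\cap B(0,r)$. By (1.1), $L_jg(x)\ge0$. Now apply Lemma 3.1. ∎

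*Proof of assertion 1.* If $F$ is active, the closed set $E(F)$ has nonempty interior, and Lemma 4.1 applies. The converse follows from Lemma 4.2 with $\epsilon$ so small that $F\cap B(a,\epsilon)\subset\operatorname{ri}(F)$.

*Proof of assertion 2.* We first observe that if $S(f)=\{x\}$ and $x\in\operatorname{ri}(F)$, then
$$S(T_vf)=\{x-v\}\quad\text{for all small } v\in V. \tag{4.1}$$
Indeed, $x-v\in C$, and each $z\in S(T_vf)$ is close to $x$. Near $x$ the set $C$ coincides with a set invariant under translations from $V$, so $z+v\in C$. Since $f(z+v)\le T_vf(x-v)=f(x)$, we get $z+v=x$.

Assume that $A\cap F$ is meager in $F$ for each active $F$. The set $E(A)$ is the union of the sets $E(A\cap\operatorname{ri}(F))$ over all faces, and only the active faces need to be considered. For an active $F$, cover $A\cap\operatorname{ri}(F)$ by countably many compact sets $N\subset\operatorname{ri}(F)$ which are nowhere dense in $F$.

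If some $E(N)$ had nonempty interior, then by Proposition 3.1 it would have an interior point $f$ with $S(f)=\{x\}\subset N$. By (4.1), $x-v\in N$ for all small $v\in V$, a contradiction. Thus each $E(N)$ is nowhere dense, and $E(A)$ is meager.

Conversely, let $F$ be active and let $A\cap F$ be nonmeager in $F$. There is a nonempty relatively open set $O\subset\operatorname{ri}(F)$ such that $A$ is nonmeager in every nonempty relatively open subset of $O$. Suppose that $E(A)$ lies in a meager $F_\sigma$ set $Z$. The set
$$\{(v,f)\in V\times\mathcal M:T_vf\in Z\}$$
is Borel, and its section at each $v$ is meager. By the Kuratowski–Ulam theorem [9, 8.41], for a generic $f$ the set $\{v\in V:T_vf\in Z\}$ is meager in $V$.

By assertion 1, Lemma 4.2 and Proposition 3.1, there is such an $f$ with $S(f)=\{x\}\subset O$. By (4.1), $T_vf\in Z$ for all small $v\in V$ with $x-v\in A$. These $v$ form a nonmeager set, a contradiction.

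*Proof of assertion 3.* If $F$ is active and $G\supset F$ is a face, then
$$G-C\subset V_G+(F-C)\subset D(V_G),$$
so $G$ is active. Hence $E(\operatorname{bd}(C))$ is meager if and only if no facet is active. For a facet $F$, the convex cone $D(V_F)$ contains the hyperplane $V_F$. It therefore contains $F-C$ exactly when it contains the outer normal. Together with Proposition 3.1 this finishes the proof. ∎

## 5. Proof of Theorem 1.2

Condition (a) contains (b) as a special case.

If a parabolic operator acts on $\mathcal M$, then $D(H)$ contains a nonzero normal to $H$ for some hyperplane $H$. By Theorem 1.1, the interior property fails for a cube with two facets parallel to $H$. Thus (b) implies (c).

Suppose that (a) fails for some $C$. By Propositions 3.1 and 3.2 there are a unit vector $\nu$ and an operator $L=(b,0,\Pi)$ acting on $\mathcal M$ such that $\nu\cdot b<0$ and $\Pi$ is carried by $\{y\in B(0,R):\nu\cdot y\ge0\}$ for some $R>0$.

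Take as a new constraint set a cube $P\subset\{x:\nu\cdot x\ge0\}$ with a facet $F\subset\nu^\perp$ centered at $0$. Choose it so large that it contains $\{x\in B(0,R+1):\nu\cdot x\ge0\}$. For large $M$ the function $\phi(x)=|x|^2+M\nu\cdot x$ has its unique minimizer on $P$ at $0$, and
$$L\phi(0)=m(L)+M\nu\cdot b<0.$$

Let a smooth $g$ attain its minimum over $P$ at $x\notin F$ with $|x|<1$. Then $\nabla g(x)=0$ and $x+y\in P$ for $\Pi$-almost all $y$, so $Lg(x)\ge0$. Lemmas 3.1 and 4.1, applied to $P$, show that $-\nu\in D(\nu^\perp)$. Hence (c) fails. ∎

## 6. Proof of Theorem 1.3

By Theorem 1.1, $C$ is active and so is each face containing an active face. The cone $D(\{0\})$ is a linear subspace, since it consists of those $b$ for which $\partial_b$ acts on $\mathcal M$. If a vertex $a$ is active, this subspace contains $a-C$ and hence equals $\mathbb R^n$. Then all faces are active. Thus (i) or (ii) holds.

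Case (i) occurs for $\mathcal M=C^1(\mathbb R^n)$. For case (ii) we use lacunary series of plane waves.

**Lemma 6.1.** *Let $\omega_1,\dots,\omega_q$ be unit vectors spanning $\mathbb R^n$. There is an admissible Hilbert space $\mathcal M$, on which translations are isometries, with the following properties.*

1. *If $\omega_j\perp V$, then $D(V)\subset\omega_j^\perp$.*
2. *If no $\omega_j$ is orthogonal to $V$, then $D(V)=\mathbb R^n$.*
3. *A generic $f\in\mathcal M$ is not Hölder continuous on any nondegenerate segment.*

*Proof.* Extend the sequence periodically by $\omega_{k+q}=\omega_k$. Put $R_0=1$, $R_k=2^{R_{k-1}}$ and $\zeta_k=R_k\omega_k$. Note that $R_k\ge2R_{k-1}$. Let $\mathcal M$ consist of the functions
$$f(x)=h(x)+\operatorname{Re}\sum_{k\ge1}c_kR_{k-1}^{-3}e^{i\zeta_k\cdot x}, \tag{6.1}$$
where $h\in H^{n+3}(\mathbb R^n)\subset C^2(\mathbb R^n)$ is real and $(c_k)$ is a complex sequence in $\ell^2$. The series converges uniformly. The representation is unique, because the means of $fe^{-i\zeta_k\cdot x}$ over large balls tend to $c_kR_{k-1}^{-3}/2$. With the norm $(\|h\|_{H^{n+3}}^2+\sum|c_k|^2)^{1/2}$, the space $\mathcal M$ is an admissible Hilbert space and translations are isometries.

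1. Let $L=(b,Q,\Pi)$ act on $\mathcal M$ and diffuse along $V$. The functions $f_k(x)=R_{k-1}^{-3}\sin(\zeta_k\cdot x)$ have norm one. For $k\equiv j\pmod q$ they are constant along $V$, so
$$Lf_k(0)=R_kR_{k-1}^{-3}\,b\cdot\omega_j.$$
These numbers are bounded only if $b\cdot\omega_j=0$.

2. Choose $u\in V$ with $u\cdot\omega_k\ne0$ for all $k$, and let $b\in\mathbb R^n$. Put $s_0=0$ and, for $k\ge1$,
$$s_k=\frac{b\cdot\omega_k}{u\cdot\omega_k},\qquad\lambda_k=R_{k-1}^2,\qquad y_k=\frac{s_k-s_{k-1}}{\lambda_k}\,u.$$
The sequence $s_k$ is bounded, so $\lambda_k|y_k|^2\le K/\lambda_k$ for some $K$. Hence $L=(b,0,\Pi)$ with $\Pi=\sum_{y_k\ne0}\lambda_k\delta_{y_k}$ is a Lévy operator which diffuses along $V$. Our choice gives
$$\sum_{j\le k}\lambda_j\,y_j\cdot\zeta_k=s_k\,u\cdot\zeta_k=b\cdot\zeta_k.$$
Therefore $Le^{i\zeta_k\cdot x}=\psi_ke^{i\zeta_k\cdot x}$, where
$$\psi_k=\sum_{j\le k}\lambda_j(e^{iy_j\cdot\zeta_k}-1)+\sum_{j>k}\lambda_j(e^{iy_j\cdot\zeta_k}-1-iy_j\cdot\zeta_k).$$
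It follows that
$$|\psi_k|\le2\sum_{j\le k}R_{j-1}^2+KR_k^2\sum_{j>k}R_{j-1}^{-2}=O(R_{k-1}^2).$$
Thus $L$, applied termwise to the series in (6.1), gives a uniformly convergent series. Since $Lh$ is continuous, $L$ acts on $\mathcal M$ and $b\in D(V)$.

3. Consider $w(x)=\sum_kR_{k-1}^{-4}\cos(\zeta_k\cdot x)\in\mathcal M$ and a segment with unit direction $e$. Choose $j$ with $e\cdot\omega_j\ne0$. For large $k\equiv j\pmod q$ the segment contains two points, at distance $\pi/(|e\cdot\omega_j|R_k)$, at which $\cos(\zeta_k\cdot x)$ equals $1$ and $-1$.

Between these points the sum of the earlier terms of $w$ changes by $O(R_{k-1}/R_k)$, and the sum of the later terms by $O(R_k^{-4})$. So for large $k$ the function $w$ changes by at least $R_{k-1}^{-4}=(\log_2R_k)^{-4}$. Hence $w$ is not Hölder continuous on any nondegenerate segment.

Let $Z_N$ be the set of those $f\in\mathcal M$ which satisfy $|f(x)-f(y)|\le N|x-y|^{1/N}$ on some segment of length $1/N$ in $B(0,N)$. This set is closed, and it misses the dense set $\{g+\epsilon w:g\in\mathcal M_\infty,\ \epsilon\ne0\}$. Thus $\bigcup_NZ_N$ is meager. ∎

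Now let $\mathcal A$ satisfy (ii). If $F\in\mathcal A$ and $G$ is a face outside $\mathcal A$, then $V_F\not\subset V_G$. Indeed, $F$ has a vertex $a\notin G$ and another vertex $a'$. The barycentric coordinate of $a$ vanishes on $G$ but takes different values at $a$ and $a'$, so $a-a'\notin V_G$.

For each face $G\notin\mathcal A$ we can therefore choose a basis of $V_G^\perp$ consisting of unit vectors outside $\bigcup_{F\in\mathcal A}V_F^\perp$. Let $\omega_1,\dots,\omega_q$ be all the chosen vectors. They span $\mathbb R^n$, since vertices are not in $\mathcal A$.

In the space given by Lemma 6.1 we have $D(V_F)=\mathbb R^n$ for $F\in\mathcal A$. For $G\notin\mathcal A$ the cone $D(V_G)$ lies in a hyperplane and cannot contain $G-C$. By Theorem 1.1, the active faces are exactly the members of $\mathcal A$. ∎

## 7. Proof of Theorem 1.4

Suppose that $E(A)$ is not meager for some $A$ which is meager in $C$. We show that $\mathcal M\subset C^1(\mathbb R^n)$.

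Covering $A$ by countably many compact sets nowhere dense in $C$, we may assume that $A$ is one of them. Let $\nu$ and $L=(b,0,\Pi)$ be given by Proposition 3.2, and denote the left-hand side of (3.2) by $-\beta$. Then $\beta>0$ and
$$\nu\cdot b^r\le-\beta\quad\text{for all } r>0. \tag{7.1}$$

Fix a unit vector $e$. Let $h\in\mathcal M_\infty$ and $u=\partial_eh$. With $dU$ the Haar probability measure on $O(n)$, define
$$J_r(x)=n\int_{O(n)}(e\cdot U\nu)\,L^r\big[(T_xh)\circ U\big](0)\,dU.$$
By (3.1) and Proposition 2.1 there is a continuous seminorm $p$, independent of $h$, such that
$$|J_r(x)|\le r^{-2}p(h),\qquad |x|\le1,\ 0<r\le1. \tag{7.2}$$

Let $M_\rho g(x)$ denote the mean of $g$ over $B(x,\rho)$. For smooth $g$ and $y\neq0$,
$$n\int_{O(n)}(e\cdot U\nu)\,g(x+Uy)\,dU=(\nu\cdot y)\,M_{|y|}\partial_eg(x). \tag{7.3}$$
To see this, note that the component of $\nu$ orthogonal to $y$ contributes nothing, since a reflection fixing $y$ changes its sign. The component parallel to $y$ contributes $n(\nu\cdot y)/|y|$ times the mean of $(e\cdot\theta)g(x+|y|\theta)$ over the unit sphere. The divergence theorem then gives (7.3).

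Applying (7.3) to $h$ and to affine functions, we obtain
$$J_r(x)=(\nu\cdot b^r)u(x)+\int_{|y|\le r}(\nu\cdot y)\big[M_{|y|}u(x)-u(x)\big]\,\Pi(dy). \tag{7.4}$$

We use (7.2) and (7.4) to estimate $u(0)$. Choose $\delta\in(0,1/4]$, independent of $h$, so that
$$256\,\delta\,m(L)+32\int_{|y|\le\delta}(\nu\cdot y)^-\,\Pi(dy)\le\beta/2. \tag{7.5}$$
Assume that $u(0)\neq0$, and let $x_0$ maximize $(1-|x|)^4|u(x)|$ on $B(0,1)$. Put $d=1-|x_0|>0$ and $N=u(x_0)$. Replacing $h$ by $-h$ if necessary, we have $N>0$. Then $|u|\le16N$ on $B(x_0,d/2)$.

Put $\lambda=256N/d^2$ and let $x_1$ maximize $u(x)-\lambda|x-x_0|^2$ on $B(x_0,d/2)$. Then $u(x_1)\ge N$ and $\lambda|x_1-x_0|^2\le15N$, so $|x_1-x_0|<d/4$. For $0<\rho\le d/4$ the ball $B(x_1,\rho)$ lies in $B(x_0,d/2)$, and averaging over it gives
$$-32N\le M_\rho u(x_1)-u(x_1)\le\lambda\rho^2. \tag{7.6}$$

Take $r=\delta d^2$. By (7.1) and (7.4)–(7.6),
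$$J_r(x_1)\le-\beta N+\lambda r\,m(L)+32N\int_{|y|\le\delta}(\nu\cdot y)^-\,\Pi(dy)\le-\beta N/2.$$
Together with (7.2) this yields
$$|\partial_eh(0)|\le d^4N\le2\beta^{-1}\delta^{-2}p(h).$$
By Proposition 2.1, $\partial_e$ acts on $\mathcal M$. Since $e$ is arbitrary, $\mathcal M\subset C^1(\mathbb R^n)$. This proves the first assertion.

Now let $C=\operatorname{cl}(\operatorname{int}(C))$. Then $\operatorname{bd}(C)$ is nowhere dense in $C$. If $\mathcal M\not\subset C^1(\mathbb R^n)$, the first assertion and Proposition 3.1 give the interior property. If $\mathcal M\subset C^1(\mathbb R^n)$, then by Proposition 2.1 the set $\{f\in\mathcal M:\partial_1f>0\text{ on }C\}$ is open and nonempty. None of its elements has an interior minimizer. ∎
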